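\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pib}{\pi_b}
\newcommand{\pih}{\widehat{\pi}_b}

\title{An Elementary Proof of Safe Policy Improvement\\ with an Estimated Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sim\~ao, Laroche and Tachet des Combes stated that a safe policy improvement algorithm stays safe, up to an explicit error of order $\sqrt{|\X||\A|/N}$, when its baseline is replaced by the maximum likelihood estimate from $N$ trajectories. Their argument uses two $L_1$ concentration bounds, one of which rests on a correlation claim that does not hold in general. We give a short, complete proof whose probabilistic tools are the inequalities of Jensen and Markov and a union bound. It recovers the stated constants and removes the dependence on the number of actions.
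\end{abstract}

\section{Introduction}

In batch Reinforcement Learning (RL), a new policy is trained on trajectories logged by an earlier one, called the baseline. Since the new policy cannot be tried before deployment, one wants a guarantee that it is not much worse than the baseline.

\citet{petrik} sought this guarantee over a set of plausible environments. \citet{laroche} made the search tractable with the SPIBB algorithm, which follows the baseline wherever data is scarce, and \citet{nadjahi} softened that constraint. These algorithms take the baseline as an input.

\citet{simao} proposed to supply its maximum likelihood estimate (MLE) instead, and their main theorem bounds the price of doing so. Their proof compares the discounted visits in the dataset with those of the true baseline, using McDiarmid's inequality, and then with those of the MLE baseline. The second comparison is the hard one, because the MLE depends on the dataset. It is settled by asserting that this dependence can only help, which is not true in general (Section~\ref{sec:discussion}).

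Later work on imitation learning studied the same kind of estimator in finite-horizon problems. \citet{rajaraman} bounded the expected loss of the time-dependent MLE by $O(|\X|H^2\log N/N)$ at horizon $H$, with no dependence on the number of actions. \citet{foster} obtained high-probability bounds through the Hellinger distance between trajectory laws, but covering the stochastic tabular policies costs an extra logarithmic factor. Neither bound implies the theorem of \cite{simao}, and we know of no complete proof of it.

Our approach is to \emph{bound the return of the MLE baseline directly, without estimating any distribution}. It has two steps.
\begin{enumerate}
\item We cap the visits of the MLE baseline by a multiple of the dataset counts. The counts then cancel the denominators of the MLE, and a poor return forces one of $3^{|\X|}$ fixed sums over the dataset to be large (Lemma~\ref{lem:cap}).
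\item We bound the exponential moment of each sum by Jensen's inequality (Lemma~\ref{lem:moment}).
\end{enumerate}
The capped visits are a stationary version of the recursively clipped occupancy of \citet[Definition~1]{huang}, who also observed that clipping gives a lower bound on the return. The same fixed-point equation defines the clearing vectors of \citet{eisenberg}. The second step follows the classical exponential supermartingale method, applied to a risk-sensitive value function in the sense of \citet{howard}. We use no result of these papers.

\section{Background}

We keep the setting and notation of \cite{simao}.

\subsection{Preliminaries}

The environment is a finite Markov Decision Process (MDP) $M^*=\langle\X,\A,P^*,R^*,\gamma\rangle$ with initial state $x_i$, rewards in $[-R_{\max},R_{\max}]$ and discount $\gamma\in[0,1)$. A transition from $(x,a)$ is final with probability $1-P^*(\X|x,a)$. We write $\rho(\pi,M)$ for the expected discounted return of a policy $\pi$ from $x_i$ in an MDP $M$.

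The dataset $\D$ consists of $N$ independent trajectories of the baseline $\pib$, each running until its final transition, which occurs almost surely. (Section~\ref{sec:discussion} treats truncated and never-ending trajectories.) Its state-action pairs are $(x_k,a_k)$, and its counts are $N_\D(x,a)$ and $N_\D(x)=\sum_aN_\D(x,a)$.

\subsection{Approximate Safe Policy Improvement}

A policy $\pi'$ is a \emph{$\zeta$-approximate safe policy improvement} over $\pi$ if $\rho(\pi',M^*)\ge\rho(\pi,M^*)-\zeta$. In \cite[Section~2]{simao}, this is certified through a set $\Xi$ of MDPs that is built from $\D$ alone and contains $M^*$ with probability at least $1-\delta$. Given $\D$ and a baseline $\pi$, an algorithm $\alpha$ returns a policy that loses at most $\zeta$ against $\pi$ in every MDP of $\Xi$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:safe}
\rho(\alpha(\D,\pi),M^*)\ge\rho(\pi,M^*)-\zeta\qquad\text{whichever baseline $\pi$ is supplied.}
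\end{equation}
We call an algorithm with this property \emph{$(\zeta,\delta)$-safe}. As for SPIBB, $\zeta$ may depend on the inputs of $\alpha$. Like the proof in \cite{simao}, ours invokes \eqref{eq:safe} only for the MLE baseline.

\section{Baseline Estimates}

We first turn returns into probabilities, in the usual way, and then prove two auxiliary lemmas.

Add two absorbing states, success $\top$ and failure $\bot$, and let $\overline\X=\X\cup\{\top,\bot\}$. Define a kernel $K$ by $K(y|x,a)=\gamma P^*(y|x,a)$ for $x,y\in\X$. The remaining mass is at least $1-\gamma$, so it can be split between $\top$ and $\bot$ with
\[
K(\top|x,a)-K(\bot|x,a)=(1-\gamma)\,\E[R^*(x,a)]/R_{\max}.
\]
Let $K_\pi(y|x)=\sum_a\pi(a|x)K(y|x,a)$, and write $Kf(x,a)$ and $K_\pi f(x)$ for the means of a function $f$ under these kernels. Let $p^\pi(x)$ be the probability that the chain $K_\pi$ started at $x$ ends in $\top$. Summing the last display along the chain gives
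\begin{equation}\label{eq:return}
\rho(\pi,M^*)=\frac{R_{\max}}{1-\gamma}\,\bigl(2p^\pi(x_i)-1\bigr).
\end{equation}

\begin{lemma}[Capped visits]\label{lem:cap}
For every policy $\pi$ and every $m:\X\to[0,\infty)$, there is a set $B\subseteq\X$ with the following property. If $U:\overline\X\to\mathbb R$ equals $1$ at $\top$ and vanishes on $B\cup\{\bot\}$, then for some $C$ with $B\subseteq C\subseteq\X$,
\[
p^\pi(x_i)\ge U(x_i)+\sum_{x\in C}m(x)\bigl(K_\pi U(x)-U(x)\bigr).
\]
\end{lemma}

\begin{proof}
For $\varphi:\X\to[0,\infty)$, let $I_\varphi(y)=\mathbf 1(y=x_i)+\sum_{x\in\X}\varphi(x)K_\pi(y|x)$ be the flow into $y\in\overline\X$. The expected visit counts $d$ of the chain satisfy $d=I_d$ on $\X$. Iterating the continuous monotone map $\varphi\mapsto\min(m,I_\varphi)$ from $0$ therefore gives a fixed point $\varphi\le d$. Let $B=\{x\in\X:\varphi(x)<I_\varphi(x)\}$, so that $\varphi=m$ on $B$.

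Since $U=0$ on $B\cup\{\bot\}$ and $I_\varphi=\varphi$ on $\X\setminus B$,
\[
I_\varphi(\top)+\sum_{x\in\X}\varphi(x)U(x)=\sum_{y\in\overline\X}I_\varphi(y)U(y)=U(x_i)+\sum_{x\in\X}\varphi(x)K_\pi U(x).
\]
With $g=K_\pi U-U$, this gives $p^\pi(x_i)=I_d(\top)\ge I_\varphi(\top)=U(x_i)+\sum_{x\in\X}\varphi(x)g(x)$. Take $C=B\cup\{x\in\X:g(x)<0\}$. Then $\varphi g\ge mg$ on $C$, and $\varphi g\ge0$ elsewhere.
\end{proof}

We next choose a function for each $B$. Fix $s\in(0,1)$ and $q=1-s$. Let $h_B(x)$ be the probability that the chain $K_{\pib}$ started at $x$ ends in $\top$ without ever being in $B$, and set
\[
w_B=1-(1-q^2)h_B,\qquad z=1-p^{\pib}.
\]
These functions do not depend on $\D$, and $U=\log w_B/\log q^2$ meets the conditions of Lemma~\ref{lem:cap}. For $B\subseteq C\subseteq\X$, define the following sum over the dataset:
\[
Y_{B,C}=\sum_{k:\,x_k\in C}\bigl((K\log w_B)(x_k,a_k)-\log w_B(x_k)\bigr).
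\]

\begin{lemma}[Exponential moment]\label{lem:moment}
Let $\kappa=2+2sz(x_i)$. For all fixed $B\subseteq C\subseteq\X$,
\[
\E\bigl[e^{Y_{B,C}}\bigr]\le\left(\frac{\kappa-w_B(x_i)}{2-q^2}\right)^{N}.
\]
\end{lemma}

\begin{proof}
By independence, it suffices to treat one trajectory $(x_t,a_t)_{t\ge0}$. Write $w=w_B$. We have $w>0$ and $0\le z\le 1-h_B\le w\le1$. On $\X$ we have $K_{\pib}z=z$ and $K_{\pib}w\le w$: the latter is an equality outside $B$, and $w=1$ on $B$.

For $(u,y)\in(0,1]\times[0,1]$, let
\begin{align*}
F(u,y)&=\min\bigl\{2-q^2,\;2-(u-sy)^2/u\bigr\},\\
G(u,y)=uF(u,y)&=\min\bigl\{(2-q^2)u,\;2u-(u-sy)^2\bigr\}.
\end{align*}
Both are concave, because $r^2/u$ and $r^2$ are convex in $(r,u)$. Also, $G$ is nondecreasing in $u$, because $u-sy\le1$.

The function $\Phi=F(w,z)$ takes values in $[1,2-q^2]$. It equals $2-q^2$ at $\top$ and at $\bot$, where $(w,z)$ is $(q^2,0)$ and $(1,1)$ respectively. Give it the same value after a final transition. Passing from the true transition to $K$ only moves mass to states where $\Phi$ is maximal. Together with Jensen's inequality, this gives
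\begin{equation}\label{eq:step}
\E[\Phi(x_{t+1})\mid x_t=x,\,a_t=a]\le K\Phi(x,a)\le F\bigl(Kw(x,a),Kz(x,a)\bigr).
\end{equation}
Let $\Delta_t$ be the contribution of step $t$ to $Y_{B,C}$. If $x\notin C$, then $\Delta_t=0$. If $x\in C$, then $e^{\Delta_t}\le Kw(x,a)/w(x)$ by concavity of the logarithm. Averaging over $a\sim\pib(\cdot|x)$, and using the concavity of $F$ and $G$, we get
\[
\E\bigl[e^{\Delta_t}\Phi(x_{t+1})\mid x_t=x\bigr]\le
\begin{cases}
F\bigl(K_{\pib}w(x),z(x)\bigr)=\Phi(x)&\text{if }x\notin C,\\[2pt]
G\bigl(K_{\pib}w(x),z(x)\bigr)/w(x)\le\Phi(x)&\text{if }x\in C.
\end{cases}
\]
So $e^{\Delta_0+\dots+\Delta_{t-1}}\Phi(x_t)$, frozen once the trajectory ends, is nonnegative with mean at most $\Phi(x_i)$. Fatou's lemma gives $(2-q^2)\E[e^{Y_{B,C}}]\le\Phi(x_i)$. Finally, $\Phi\le2-w+2sz$ by expanding the square.
\end{proof}

\subsection{Algorithm and analysis}

The MLE baseline is $\pih(a|x)=N_\D(x,a)/N_\D(x)$ in visited states, and is uniform in the others. The trained policy is $\pih^*=\alpha(\D,\pih)$. The second assertion below is the main theorem of \cite{simao}.

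\begin{theorem}[Safety with the MLE baseline]\label{thm:main}
Let $\alpha$ be $(\zeta,\delta)$-safe and let $\delta'\in(0,1)$. With probability at least $1-\delta-\delta'$,
\[
\rho(\pih^*,M^*)\ge\rho(\pib,M^*)-\zeta-\frac{2R_{\max}}{1-\gamma}\,\varepsilon,
\qquad\text{where }\varepsilon=\sqrt{\frac{2|\X|\log3+2\log\frac1{\delta'}}{N}}.
\]
In particular, with probability at least $1-\widehat\delta$, the policy $\pih^*$ is a $\widehat\zeta$-approximate safe policy improvement over $\pib$, where
\[
\widehat\delta=\delta+2\delta',\qquad
\widehat\zeta=\zeta+\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{3|\X||\A|+4\log\frac1{\delta'}}{2N}}.
\]
\end{theorem}

\begin{proof}
If $|\A|\ge2$, the second assertion follows from the first, since $4\log3<3|\A|$. If $|\A|=1$, then $\pih=\pib$ and it follows from \eqref{eq:safe}.

For the first assertion, let $v=p^{\pib}(x_i)-\varepsilon$. By \eqref{eq:safe} and \eqref{eq:return}, it is enough to show that
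\begin{equation}\label{eq:tail}
\PP\bigl(p^{\pih}(x_i)<v\bigr)\le3^{|\X|}e^{-N\varepsilon^2/2}=\delta'.
\end{equation}
We may assume $v>0$, so that $\varepsilon<1$. Take $s=2\varepsilon/3$, and define $c>0$ by $\kappa/(1+c)=q^{2v}$.

\emph{Reduction to fixed sums.} Apply Lemma~\ref{lem:cap} to $\pih$ with $m(x)=cN_\D(x)/N$ and $U=\log w_B/\log q^2$. Since $N_\D(x)\pih(a|x)=N_\D(x,a)$ in every state, some pair $B\subseteq C$ satisfies
\[
p^{\pih}(x_i)\ge\frac{\log w_B(x_i)+\frac cN\,Y_{B,C}}{\log q^2}.
\]
As $\log q^2<0$, the event in \eqref{eq:tail} implies $Y_{B,C}\ge\frac Nc\log\bigl(q^{2v}/w_B(x_i)\bigr)$ for one of the $3^{|\X|}$ pairs $B\subseteq C$.

\emph{Markov's inequality.} Fix a pair and let $u=w_B(x_i)$. By Lemma~\ref{lem:moment}, the last inequality has probability at most
\[
\left[\Bigl(\frac{u}{q^{2v}}\Bigr)^{1/c}\,\frac{\kappa-u}{2-q^2}\right]^N\le\left[\frac{\kappa-q^{2v}}{2-q^2}\right]^N,
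\]
because $u^{1/c}(\kappa-u)$ is maximal at $u=\kappa/(1+c)=q^{2v}$. A union bound gives \eqref{eq:tail} once we check that the last bracket is at most $e^{-\varepsilon^2/2}$.

\emph{The constant.} For $r\ge0$ we have $q^r\ge1-rs-s^2/4$. For $r\ge1$ this follows from Bernoulli's inequality. For $r<1$, the binomial series and $s\le2/3$ give
\[
1-rs-(1-s)^r\le r(1-r)\sum_{j\ge2}\frac{s^j}{j}\le\frac{s^2}{4}\cdot\frac94\Bigl(\log3-\frac23\Bigr)\le\frac{s^2}4.
\]
Taking $r=2v$ and using $\kappa=2+2s(1-v-\varepsilon)$, we obtain
\[
\frac{\kappa-q^{2v}}{2-q^2}\le1-\frac{2s\varepsilon-\frac54s^2}{1+2s-s^2}
=1-\frac{7\varepsilon^2}{9+12\varepsilon-4\varepsilon^2}
\le1-\frac{2\varepsilon^2}{4+\varepsilon^2}\le e^{-\varepsilon^2/2}.
\]
The second inequality amounts to $15\varepsilon^2-24\varepsilon+10\ge0$, which holds because the discriminant is negative. The third is $\frac{1-y}{1+y}\le e^{-2y}$ at $y=\varepsilon^2/4$.
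\end{proof}

\subsection{Theorem~\ref{thm:main} discussion}\label{sec:discussion}

\emph{Comparison with the original argument.} The two proofs are of similar length. Ours dispenses with McDiarmid's inequality and with both $L_1$ estimates, and it confines the dependence between $\pih$ and $\D$ to the choice of $(B,C)$. These are sets of states, so the factor $\sqrt{|\A|}$, noted as a drawback in \cite{simao}, disappears.

The original proof asserts that the empirical discounted visits $d_\D$ are closer in $L_1$ to the discounted visits of $\pih$ than those of an independent dataset drawn from $\pih$ would be. This can fail even on average. Take one state, $\gamma=0$ and $N=1$. Action $a_1$ never ends the trajectory, action $a_2$ ends it with probability $1/2$, and $\pib(a_1)=\eta$. For a trajectory whose first action is $a$, the distance is $2(1-\pih(a))$. If $\D$ contains no $a_1$, both distances vanish. If it has length $n$ and contains exactly one $a_1$, that action is uniformly placed among the first $n-1$ steps. The mean distance is then $\frac4n-\frac2{n(n-1)}$ for $\D$ and $\frac4n-\frac4{n^2}$ for the independent trajectory. These agree for $n=2$, and the former is larger for $n\ge3$, an event of probability of order $\eta$. All other cases have total probability $O(\eta^2)$. So for small $\eta$, the dependence increases the mean distance.

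\emph{The hypothesis on $\alpha$.} Any proof needs the guarantee of $\alpha$ to cover the input $\pih$, as the criterion based on $\Xi$ does. A guarantee for the data-generating input alone would not suffice. Indeed, let $\alpha$ return its input $\pi$, unless $\pi(a_1|x_i)$ lies in $[1/4,3/4]$ and equals the frequency of $a_1$ among the $N$ initial actions; in that case it returns the policy that always plays $a_2$. When $\pi$ generated the data, the exception has probability $O(N^{-1/2})$. Now take a one-step problem where $a_1$ and $a_2$ pay $R_{\max}$ and $-R_{\max}$, with $\pib$ uniform. The input $\pih$ triggers the exception with probability tending to $1$, and the loss is $R_{\max}$. Whether a particular algorithm is safe is a separate question; see \citet{scholl} for Soft-SPIBB.

\emph{Truncated trajectories.} If trajectories are cut after $T$ steps, use $F_t=\min\{2-q^2,F+\gamma^{T-t}\}$ at time $t$ in the proof of Lemma~\ref{lem:moment}. The concavity and monotonicity properties are preserved, and $F_T(w,z)=2-q^2$. Since $K$ puts mass at most $\gamma$ on $\X$, inequality \eqref{eq:step} holds with $\Phi$ replaced by $F_{t+1}(w,z)$ and $F$ by $F_t$. Thus $\kappa$ grows by $\gamma^T$, and the bound in \eqref{eq:tail} becomes $3^{|\X|}(e^{-\varepsilon^2/2}+\gamma^T)^N$. For never-ending trajectories, define $\pih$ by the limiting action frequencies. Letting $T\to\infty$ then recovers \eqref{eq:tail}, by Fatou's lemma and the continuity of $\pi\mapsto p^\pi(x_i)$.

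\section{Conclusion}

We proved the safe policy improvement theorem of \citet{simao}, with its original constants, from a flow identity and one exponential moment bound. The proof also shows that estimating the baseline costs at most $O\bigl(\frac{R_{\max}}{1-\gamma}\sqrt{(|\X|+\log(1/\delta'))/N}\bigr)$, whatever the number of actions. It relies on the exact identity $N_\D(x)\pih(a|x)=N_\D(x,a)$, so the pseudo-count and neural estimates used for continuous states in \cite{simao} would require a different argument.

\end{document}
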